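# A SHORT PROOF THAT MINIMAX REGRET PENALTIES IN REGRESSION MODEL SELECTION ARE BOUNDED

Claude

*Autonomous unpublished manuscript*

This paper concerns the choice between two nested regression models by penalized normal likelihood. Goldenshluger and Greenshtein (2000, Theorem 3) state that, over a general class of distributions, asymptotically minimax regret rules have a bounded difference of penalties. We show that the statement needs a correction, and we derive the corrected theorem from one elementary lemma. The proof uses no central limit theorem, no uniform integrability and no expansion of the prediction errors, and it requires half as many moments. Counterexamples show that each change to the hypotheses is needed.

## 1. Introduction

Let $(Y,X_1,\dots,X_m)$ have an unknown distribution $G$ in a class $\mathscr G$. From $n$ independent observations we wish to decide whether $Y$ is better predicted by least squares on all the explanatory variables or on the first $k$. A common rule keeps all of them when the gain in normal log-likelihood reaches a penalty $C_n$. Akaike (1974) takes $C_n$ constant, whereas Schwarz (1978) takes it of order $\log n$.

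Several arguments from prediction favor a bounded penalty. Shibata (1986) chose the penalty by minimax regret. Yang (2005) and Leeb and Pötscher (2005) used alternatives close to the smaller model to show that consistent selection has unbounded scaled maximal risk; see also Casella and Consonni (2009). Goldenshluger and Greenshtein (2000), henceforth GG, allow both models to be wrong. Their main general result, Theorem 3, asserts that every asymptotically minimax sequence has $\limsup C_n<\infty$. We know of no later proof.

Their argument rests on three lemmas. These bound fourth moments of both estimators, expand both prediction errors by the central limit theorem and uniform integrability, and decompose the test statistic. We keep the last step of GG, a comparison with the rule that always takes the larger model, and replace the three lemmas by two one-sided inequalities.

The saving comes from never analyzing the estimator of the smaller model. It suffices that the best population error in that model lies between its expected training error and its expected prediction error. This is a textbook observation [cf. Hastie, Tibshirani and Friedman (2009), Exercise 2.9]. The larger model needs one application of the Cauchy–Schwarz inequality, as in Lemma 3 of GG but at a lower order.

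The printed statement cannot be proved word for word, because it is false. Section 2 gives the definitions and the corrected hypotheses. Section 3 shows that the correction is necessary even for normal distributions. Section 4 contains the proof of the main result, Theorem 2, and that proof does not use Section 3. We do not treat the results of GG on the limiting value of the penalty in the normal case.

## 2. The minimax criterion

The setting is that of Section 4 of GG. The variables are centered, $X=(X_1,\dots,X_m)'$ is orthonormal, and

$$Y=\alpha'X+\varepsilon,\qquad EXX'=I,\qquad EX\varepsilon=0 .$$

Put $d=m-k>0$, $\sigma^2=E\varepsilon^2$ and $\tau^2=\sum_{i>k}\alpha_i^2$. Dependence on $G$ is usually omitted. For every fixed vector $b$,

$$E(Y-b'X)^2=\sigma^2+\|b-\alpha\|^2. \tag{1}$$

Model I uses all $m$ variables and model II the first $k$. Let $\hat\beta_{\rm I},\hat\beta_{\rm II}\in\mathbb R^m$ be the least squares estimators, the second padded with zeros, and let $Q_{\rm I}\le Q_{\rm II}$ be their residual sums of squares. If the estimators are not unique, we take $\hat\beta_{\rm II}$ of minimal norm and $\hat\beta_{\rm I}$ nearest to it; see Remark 1. By (1), the difference of the mean squared prediction errors is

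$$\theta_n=E\|\hat\beta_{\rm I}-\alpha\|^2-E\|\hat\beta_{\rm II}-\alpha\|^2. \tag{2}$$

The rule with penalty difference $C$ selects model I if and only if

$$Q_{\rm II}\ge e^{2C/n}Q_{\rm I}. \tag{3}$$

We write $P({\rm I})$ and $P({\rm II})$ for the probabilities of the two selections. The rule errs if it selects I when $\theta_n>0$, or II when $\theta_n\le0$. An error costs $l(\theta_n)$, where $l\ge0$ is even and nondecreasing on $[0,\infty)$. Set

$$r_n(C)=\sup_{G\in\mathscr G}l(\theta_n)P(\text{error}),\qquad r_n^*=\inf_C r_n(C).$$

DEFINITION 1. A sequence $C_n$ is *asymptotically minimax* if $r_n(C_n)/r_n^*\to1$.

Let $\mathbf X$ be the $n\times m$ design matrix and $W=\mathbf X'\mathbf X$. Write $W_J$ for the principal submatrix indexed by $J$. Matrix norms are operator norms. The moment conditions are as follows.

**(A)** $E\varepsilon^8$ and all $EX_i^8$ are bounded over $\mathscr G$.

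**(B)** For some $N_0$, the quantities $E\big[\|(W_J/n)^{-1}\|^4\,\mathbf 1\{W_J\text{ invertible}\}\big]$ are bounded over all $J$, $n\ge N_0$ and $G\in\mathscr G$.

GG impose these with exponents 16 and 8, and all our counterexamples satisfy those stronger versions. Their Theorem 3 claims $\limsup C_n<\infty$ under two more conditions.

**(C₀)** For every $c>0$, some $G\in\mathscr G$ has $\tau^2\in(0,c)$.

**(L₀)** For $k_1>k_2>0$, the ratio $l(k_1/n)/l(k_2/n)$ does not tend to 1.

Their proof sets $\sigma^2=1$, applies (L₀) along a subsequence, and excludes only the case $C_n\to\infty$. None of these three steps is free of loss of generality. The corrected conditions are the following.

**(C)** There is $\gamma\in(0,1)$ such that, for every $c\in(0,\gamma)$, some $G\in\mathscr G$ has $\tau^2\in(\gamma c,c)$ and $\sigma^2\ge\gamma$.

**(L)** For $k_1>k_2>0$, $\ \liminf_n l(k_1/n)/l(k_2/n)>1$.

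Condition (C) holds, for instance, if $\mathscr G$ contains a family with a fixed $\sigma>0$ and all small values of $\tau$. Condition (L) is (L₀) required along every subsequence. It holds for $l(\theta)=|\theta|^a$, $a>0$.

## 3. Classes of normal distributions

This section serves only to show that (C) is necessary. Here $(Y,X)$ is jointly normal and $0<\sigma\le1$. For $|J|=p$, each diagonal entry of $W_J^{-1}$ is distributed as $1/\chi^2_{n-p+1}$. Hence (A) and (B) hold with any exponents. Formula (4) below is classical [Breiman and Freedman (1983)].

LEMMA 1. (i) *For $n>m+1$,*

$$\theta_n=\frac{n-1}{n-k-1}\Big(\frac{d\sigma^2}{n-m-1}-\tau^2\Big). \tag{4}$$

(ii) *If $\tau=0$, then $n(Q_{\rm II}-Q_{\rm I})/Q_{\rm I}$ converges in law to $\chi_d^2$.*

(iii) *For each $C>0$ there are $A$ and $n_0$, not depending on $G$, such that for $n\ge n_0$,*

$$P({\rm II})\le \frac{A\sigma^4}{(n\tau^2)^2}\quad\text{if }\tau>0,\qquad P({\rm I})\le \frac{4d}{C}\quad\text{if }\theta_n>0 .$$

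PROOF. Both regressions are normal linear models, with error variances $\sigma^2$ and $\sigma^2+\tau^2$. Since $E\operatorname{tr}W_J^{-1}=p/(n-p-1)$, the two terms in (2) are $m\sigma^2/(n-m-1)$ and $\tau^2+k(\sigma^2+\tau^2)/(n-k-1)$. This gives (i).

The number $(Q_{\rm II}-Q_{\rm I})^{1/2}$ is the length of the projection of the response vector on the $d$-dimensional part of the column space orthogonal to the first $k$ columns. The projections of the signal $\mathbf X\alpha$ and of the noise have lengths $\tau\xi_1$ and $\sigma\xi_2$, and $Q_{\rm I}=\sigma^2\xi_3^2$. Here $\xi_1^2,\xi_2^2,\xi_3^2$ are chi-square variables with $n-k$, $d$ and $n-m$ degrees of freedom. Conditioning on $\mathbf X$ shows that they are independent, and (ii) follows.

For $n\ge2C$ we have $2C/n\le e^{2C/n}-1\le4C/n$. By (3) and the triangle inequality, selecting II implies

$$\sqrt n\,\tau/\sigma\le(\sqrt n\,\xi_2+2\sqrt C\,\xi_3)/\xi_1 .$$

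The right side has bounded fourth moment for large $n$. If $\theta_n>0$ and $n$ is large, then $n\tau^2\le2d\sigma^2$ by (4), and selecting I implies

$$\sqrt{2C}\le(\sqrt{2d}\,\xi_1+\sqrt n\,\xi_2)/\xi_3 .$$

This right side has second moment at most $6dn/(n-m-2)$, which is eventually below $8d$. Markov's inequality gives both bounds in (iii). □

THEOREM 1. *Let $l(\theta)=|\theta|$. Let $\mathscr G$ be a class of normal distributions with $0<\sigma\le1$, containing some $G_0$ with $\tau=0$ and some $G_1$ with $\tau>0$. Then asymptotically minimax sequences exist. If* (C) *fails, every one of them has $\limsup C_n=\infty$.*

PROOF. Take $n$ large, so that (4) gives $-2n\tau^2\le n\theta_n\le2d$. Then $r_n^*\le r_n(0)<\infty$. Also $r_n^*>0$, since the risk at $G_0$ is bounded away from zero over $C\le1$, and the risk at $G_1$ over $C\ge1$. So asymptotically minimax sequences exist.

Suppose that (C) fails, and take $\gamma=j^{-2}$, $j\ge2$. There is $c_j\in(0,j^{-2})$ such that each $G\in\mathscr G$ has $\sigma^2<j^{-2}$, or $\tau^2\le c_j/j^2$, or $\tau^2\ge c_j$. With $n_j=\lceil j/c_j\rceil$, each $G$ therefore satisfies

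$$\sigma^2<j^{-2},\qquad\text{or}\qquad n_j\tau^2\le2/j,\qquad\text{or}\qquad n_j\tau^2\ge j. \tag{5}$$

Fix $C>0$. By Lemma 1(iii), $n$ times the risk is at most $8d^2/C$ where $\theta_n>0$. Where $\theta_n\le0$, it is at most

$$2\min\{n\tau^2,\;A\sigma^4/(n\tau^2)\}\le2\sqrt A\,\sigma^2 .$$

By (5), this minimum tends to zero along $n_j$, uniformly in $G$. Since $C$ is arbitrary, $n_jr_{n_j}^*\to0$.

On the other hand, if eventually $C_n\le M$, then Lemma 1(i) and (ii) give

$$\liminf_n\, n\,r_n(C_n)\ge d\,\sigma^2(G_0)\,P(\chi_d^2>2M)>0 .$$

Such a sequence is not asymptotically minimax. □

For example, the normal class with $\sigma=1$ and $\tau^2\in\{0\}\cup\{1/j!:j\ge1\}$, under the loss $|\theta|$, satisfies every printed hypothesis of Theorem 3 of GG. It violates (C), so all its asymptotically minimax sequences are unbounded. The class consisting of $G_0$ and the distributions with $\sigma=\tau\in(0,1]$ shows that the lower bound on $\sigma$ in (C) is also needed.

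## 4. General classes of distributions

We now drop normality. The two inequalities of the next lemma are all that the main theorem requires. As in GG, we first suppose that $W$ is almost surely invertible for $n\ge N_0$. Remark 1 removes this supposition.

LEMMA 2. *Under* (A) *and* (B) *there is $K>0$ such that, for all $G\in\mathscr G$ and $n\ge N_0$,*

$$n\theta_n\le K-n\tau^2. \tag{6}$$

*If moreover $\sigma>0$, the rule with penalty $C>0$ satisfies*

$$P({\rm I})\le\frac1{\sigma^2}\Big(\frac{K+n\tau^2}{C}+\frac K{\sqrt n}\Big). \tag{7}$$

PROOF. Let $e$ be the vector of the $n$ errors, $S=n^{-1/2}\mathbf X'e$ and $H=(W/n)^{-1}$. The normal equations give

$$n\|\hat\beta_{\rm I}-\alpha\|^2=\|HS\|^2,\qquad \|e\|^2-Q_{\rm I}=S'HS. \tag{8}$$

For centered i.i.d. variables $Z_t$, expanding the fourth power gives

$$E\Big(n^{-1/2}\sum_{t=1}^n Z_t\Big)^4\le3EZ_1^4. \tag{9}$$

Thus $E\|S\|^4$ is bounded, by (A). By (B) and the Cauchy–Schwarz inequality, the two nonnegative quantities in (8) have means at most some constant $K_0>0$. Put $K=2K_0+2\sup_G(E\varepsilon^4)^{1/2}$.

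About model II we need only

$$\|\hat\beta_{\rm II}-\alpha\|^2\ge\tau^2,\qquad EQ_{\rm II}\le n(\sigma^2+\tau^2).$$

The first holds because the last $d$ coordinates of $\hat\beta_{\rm II}$ vanish, and with (2) it proves (6). The second follows from (1), because $\hat\beta_{\rm II}$ fits the sample at least as well as $(\alpha_1,\dots,\alpha_k,0,\dots,0)'$. Together with (8) it gives

$$E(Q_{\rm II}-Q_{\rm I})\le K+n\tau^2 .$$

Also, by (8),

$$E\Big|\frac{Q_{\rm I}}n-\sigma^2\Big|\le\Big(\frac{E\varepsilon^4}n\Big)^{1/2}+\frac{K_0}n\le\frac K{2\sqrt n}.$$

By (3), selecting I implies $Q_{\rm II}-Q_{\rm I}\ge2CQ_{\rm I}/n$. Then either $Q_{\rm II}-Q_{\rm I}\ge C\sigma^2$ or $Q_{\rm I}/n\le\sigma^2/2$. Markov's inequality for these two events gives (7). □

THEOREM 2. *Assume* (A), (B) *and* (L)*, and let $C_n$ be asymptotically minimax.*

(i) *If $\mathscr G$ contains distributions $G_j$ with $0<\tau(G_j)\to0$ and $\inf_j\sigma(G_j)>0$, then $\liminf C_n<\infty$.*

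(ii) *If* (C) *holds, then $\limsup C_n<\infty$.*

PROOF. Consider any infinite set of sample sizes $n$ along which one can choose members of $\mathscr G$ with

$$3K\le n\tau^2=O(1),\qquad 1/\sigma^2=O(1). \tag{10}$$

We claim that $C_n$ has finite upper limit along this set. Otherwise pass to a subset on which $C_n\to\infty$. At the chosen distributions $P({\rm II})\to1$ by (7), while $\theta_n\le-2K/n$ by (6). Hence

$$r_n(C_n)\ge(1-o(1))\,l(2K/n).$$

The penalty $C=0$ always selects I, so (6) also gives

$$r_n^*\le r_n(0)\le l(K/n).$$

By (L) this contradicts asymptotic minimaxity, which proves the claim.

In case (i), (10) holds along $n_j=\lceil3K/\tau^2(G_j)\rceil$. In case (ii) it holds for all large $n$, by (C) with $c=3K/(\gamma n)$. □

Part (i) contains the conclusion that the argument of GG reaches, and part (ii) is the conclusion they state. For the classes and loss of Theorem 1, condition (C) is thus necessary and sufficient for boundedness.

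REMARK 1 (Singular designs). Put $D=W/n-I$. By (9), $n^2E\|D\|^4$ is bounded. Since $\|D\|\ge1$ when $W$ is singular, the probability of singularity tends to zero uniformly.

Take $H$ to be the Moore–Penrose inverse of $W/n$. If $J$ indexes a maximal independent set of columns, eigenvalue interlacing gives $\|H\|\le\|(W_J/n)^{-1}\|$. So $E\|H\|^4$ is bounded, by (B). The second identity in (8) still holds, and hence so does (7). With $\Pi$ the orthogonal projection on $\ker W$, the convention of Section 2 gives the orthogonal sum

$$\hat\beta_{\rm I}-\alpha=n^{-1/2}HS+\Pi(\hat\beta_{\rm II}-\alpha).$$

Therefore $n\theta_n\le K-n\tau^2P(W\text{ invertible})\le K-n\tau^2/2$ for large $n$. Theorem 2 follows as before, with $6K$ in place of $3K$.

One may instead discard dependent columns, as GG suggest. Then $H$ is $(W_J/n)^{-1}$ padded with zeros, and

$$\sqrt n(\hat\beta_{\rm I}-\alpha)=HS+\sqrt n\,(HW/n-I)\alpha .$$

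The last term vanishes unless $\|D\|\ge1$, so its norm is at most $(2\|H\|+1)\sqrt n\,\|D\|\,\|\alpha\|$. By Cauchy–Schwarz, Lemma 2 and Theorem 2 hold under this convention provided $\|\alpha\|$ is bounded over $\mathscr G$. Lemma 4(ii) of GG tacitly needs such a proviso too, since for a design that can be singular the estimation risk is unbounded in $\alpha$ [see Mourtada (2022)].

## 5. Discussion

It remains to justify the change from (L₀) to (L). Under (C) and (L₀), the proof of Theorem 2 still bounds $C_n$ along every subsequence on which $l(2K/n)/l(K/n)$ stays away from 1. The next example shows that the whole sequence need not be bounded.

EXAMPLE. Let $\mathscr G$ consist of the distributions with $Y=\tau X_m+\varepsilon$, $0\le\tau\le1$, where $(X',\varepsilon)$ has one of two laws. The first is standard normal. The second is uniform on the $2(m+1)$ points of the coordinate axes at distance $\sqrt{m+1}$ from the origin. Conditions (A) and (C) hold, with $\sigma=1$.

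Under the second law, let $\nu_i$ count the observations on the $i$th axis. Then $W=(m+1)\operatorname{diag}(\nu_1,\dots,\nu_m)$, and (B) holds because $P\{\nu_i<n/(2m+2)\}$ is exponentially small. Moreover,

$$\theta_n=-\tau^2P(\nu_m>0),\qquad Q_{\rm I}=(m+1)\nu_{m+1},\qquad Q_{\rm II}-Q_{\rm I}=(m+1)\tau^2\nu_m. \tag{11}$$

We use two facts.

(a) For fixed $C,x>0$, the error probability tends to zero uniformly over the members with $|\theta_n|\ge x$. This follows from Lemma 1 and (11).

(b) For large $n$, every penalty $C$ errs with probability $1-o(1)$, uniformly in $C$, at some member with $|\theta_n|\ge n^{-5}$. For $C\le1/n$, take the normal member with $\tau=0$ and use Lemma 1(ii). For $C>1/n$, take the second law with $\tau=n^{-2}$. By (11), the rule then selects II whenever $\nu_{m+1}>0$.

Put $x_1=1$. Given $x_j$, choose $n_j$ so large that three things hold: the error probability in (a), with $C=j$ and $x=x_j$, is at most $2^{-j}$; the probability in (b) is at least $1-1/j$; and $x_{j+1}:=n_j^{-5}<x_j/2$. Define

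$$l(\theta)=2^{-j}\quad\text{for }x_{j+1}\le|\theta|<x_j,$$

with $l(0)=0$ and $l(\theta)=1$ for $|\theta|\ge1$. Given $k_1>k_2>0$, for every large $j$ there is an $n$ with $k_2/n<x_j\le k_1/n$. As $l$ doubles at $x_j$, (L₀) holds. By construction,

$$(1-1/j)\,2^{-j}\le r_{n_j}^*\le r_{n_j}(j)\le2^{-j}.$$

Take $C_{n_j}=j$, and nearly optimal penalties at the other sample sizes, where eventually $0<r_n^*\le1$ by (b). This sequence is asymptotically minimax and unbounded. □

Finally, Lemma 2 also yields the existence statement in Theorem 4 of GG when $\inf_{\mathscr G}\sigma>0$. Suppose that $0<l(K/n)=O(r_n^*)$, as in their difficult problems. Truncate any asymptotically minimax sequence at a constant $M$. The risk does not increase where $\theta_n\le0$. Where $\theta_n>0$, (6) bounds $n\tau^2$, so by (7) the penalty $M$ has risk $l(K/n)\,O(M^{-1}+n^{-1/2})$. This is below $r_n^*$ for large $M$ and $n$, so the truncated sequence is again asymptotically minimax.
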